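# Minimax Calibration of Local Polynomial Confidence Bands at Estimation-Optimal Bandwidths

Claude

*Autonomous unpublished manuscript*

**Abstract.** At a bandwidth that is optimal for estimation over a Hölder class, the bias of a local polynomial estimator can be as large as its standard error, and the distribution of the $t$ statistic at a point cannot be estimated consistently. We show that the distribution of the *supremum* $t$ statistic, bias included, can nevertheless be estimated uniformly over the class, and we find the minimax rate. For the $\nu$th derivative of a function with smoothness $\beta\ge\nu+2$, and smooth kernels satisfying an explicit condition, the rate is $n^{-(\beta-\nu-1)/(2\beta+1)^2+o(1)}$. The resulting confidence bands have polynomially small coverage error without undersmoothing, additional smoothness, or a conservative allowance for bias. They remain valid at a small multiple of the bandwidth that is optimal in the supremum norm. At a large multiple, no method can consistently estimate the critical value. The errors may be heteroskedastic and need only four moments.

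## 1. Introduction

Let $(Y_1,X_1),\dots,(Y_n,X_n)$ be independent draws from a distribution $F$ under which
$$Y=\mu(X)+\varepsilon,\qquad \mathbb E[\varepsilon\mid X]=0,\qquad \mathbb E[\varepsilon^2\mid X]=v(X).\tag{1}$$
The target is the function $\mu^{(\nu)}$ on $[0,1]$. Let $T(x)$ be the usual local polynomial $t$ statistic with bandwidth $h$, centered at the true value $\mu^{(\nu)}(x)$. The Wald-type band with critical value $c$ has coverage
$$G_F(c)=\mathbb P_F\Big[\sup_{0\le x\le1}|T(x)|\le c\Big].\tag{2}$$
We ask how well $G_F$ and its quantiles can be learned when $h$ is chosen for estimation and $\mu$ has no smoothness to spare.

Calonico, Cattaneo and Farrell [7] study the corresponding problem at one point, uniformly over a Hölder class of smoothness $\beta$. Using the criterion of Hall and Jing [14], they show that robust bias correction [6] has the best worst-case coverage error among a class of Wald-type intervals. This error vanishes only when $nh^{2\beta+1}\to0$, which excludes the bandwidths that are optimal for estimation over the class. They emphasize this gap between estimation and inference, and they leave confidence bands as an open problem.

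A supremum is more sensitive to bias than a single $t$ statistic, so the gap might be expected to widen for bands. Existing bands deal with bias in three main ways.

* They undersmooth [3, 11]. Chernozhukov, Chetverikov and Kato [9, Corollary 3.1] obtain polynomially small coverage error in this way, at a polynomial cost in width.
* They subtract a bias estimate, whose accuracy rests on more smoothness than the bandwidth exploits [8, 10].
* They add a bound on the bias [4, 9, 24]. This can preserve the optimal width, but it is conservative.

Hall and Horowitz [13] keep an estimation-optimal bandwidth and instead seek pointwise coverage at most points. To our knowledge, no earlier method estimates (2) uniformly over a Hölder class when the bias is of first order. The $L_2$ loss is known to be estimable to some extent [22], whereas the related results for the supremum norm are negative [15, 20].

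We prove three results. First, Theorem 1 gives a closed-form approximation to $G_F$, with polynomially small error, in which the bias enters only through an integral over all locations. Second, Theorem 2 shows that this integral can be estimated, although its integrand cannot. Third, Theorem 3 gives matching lower bounds over all data-driven critical values.

To summarize them, define the *minimax calibration error*
$$\mathrm{Cal}_n=\inf_{\hat c}\ \sup_{F\in\mathscr F}\ \mathbb E_F\big|G_F(\hat c)-(1-\alpha)\big|,\tag{3}$$
where $\mathscr F$ is the class of Section 2 and $\hat c$ is any function of the data, possibly randomized. For $h=n^{-1/(2\beta+1)+o(1)}$, and under the kernel condition of Section 3.2, we obtain the following.

| Bandwidth | Minimax calibration error |
|---|---|
| $nh^{2\beta+1}=o(\log n)$, including every bandwidth of MSE-optimal order | $n^{-(\beta-\nu-1)/(2\beta+1)^2+o(1)}$ |
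| $nh^{2\beta+1}$ at most a small multiple of $\log n$ | at most a negative power of $n$ |
| $nh^{2\beta+1}$ at least a large multiple of $\log n$ | bounded away from zero |

For an interval at one point, the same criterion is bounded away from zero as soon as $nh^{2\beta+1}$ is. A band can therefore be calibrated at bandwidths at which a single interval cannot.

The proofs build on several known ideas. Without bias, polynomially accurate approximations to (2) go back to Konakov and Piterbarg [18]. Our bound on multiple crossings adapts the critical-variance argument of Taylor, Takemura and Adler [25]. Estimating multilinear Taylor terms from independent subsamples is an established device [17], and discarding terms according to a product of resolutions appears in work on higher-order influence functions [16, 21]. Here the order of the expansion must grow with $n$. The first lower bound uses moment matching, as in [5, 19], and the second uses the standard mixture over locations of one bump, as in [15].

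Section 2 states the assumptions, and Sections 3–5 present the three results. All proofs are in the supplement that follows Section 6.

## 2. Model Assumptions and Estimators

Fix $\alpha\in(0,1)$, $L>0$, $C_0\ge3$, and $\beta=S+s$ with $S$ an integer and $s\in(0,1]$.

**Assumption 1.** $\mathscr F$ consists of all $F$ satisfying (1) for which the following hold on $[-1,2]$.

1. $X$ has a density $f$. Both $f$ and $v$ take values in $[1/C_0,C_0]$ and are $C_0$-Lipschitz, and $\mathbb E[\varepsilon^4\mid X=x]\le C_0$.
2. $\mu$ has $S$ derivatives and $|\mu^{(S)}(x)-\mu^{(S)}(x')|\le L|x-x'|^s$.

**Assumption 2.** The kernel $K$ is nonzero, nonnegative, even, and supported on $[-1,1]$. On $\mathbb R$ it has an absolutely continuous derivative, and $K''$ has bounded variation. The polynomial order satisfies $p\ge S$, the smoothness satisfies $\beta\ge\nu+2$, and $h=n^{-1/(2\beta+1)+o(1)}$ is nonrandom.

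The biweight kernel $(1-u^2)_+^2$ and the triweight kernel $(1-u^2)_+^3$ qualify. A leading example is local linear regression with a bounded second derivative and $h\asymp n^{-1/5}$.

We use the estimator and the fixed-$n$ Studentization of [7]. Put $X_{h,i}=(X_i-x)/h$, $r_p(u)=(1,u,\dots,u^p)'$, and $\Gamma(x)=(nh)^{-1}\sum_i(Kr_pr_p')(X_{h,i})$. Let $e_\nu$ select the coefficient of $u^\nu$, and let $\hat\varepsilon_i(x)$ be the residuals of the fit at $x$. Then
$$\hat\theta(x)=\frac{\nu!}{nh^{1+\nu}}\,e_\nu'\Gamma(x)^{-1}\sum_i(Kr_p)(X_{h,i})Y_i,$$
$$\hat\sigma^2(x)=\nu!^2\,e_\nu'\Gamma(x)^{-1}\Big[\frac1{nh}\sum_i(K^2r_pr_p')(X_{h,i})\hat\varepsilon_i(x)^2\Big]\Gamma(x)^{-1}e_\nu,$$
and $T(x)=\sqrt{nh^{1+2\nu}}\,(\hat\theta(x)-\mu^{(\nu)}(x))/\hat\sigma(x)$. Statistics may be given arbitrary values when they are undefined. Robust bias correction with equal bandwidths is a fit of one order higher, so it is included.

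The equivalent kernel and the limiting variance are
$$\mathcal K(u)=\nu!\,e_\nu'\Big(\int Kr_pr_p'\Big)^{-1}r_p(u)K(u),\qquad \sigma^2(x)=\|\mathcal K\|^2\,\frac{v(x)}{f(x)},$$
where $\|\cdot\|$ is the $L_2$ norm. Three quantities recur:
$$z_n=\sqrt{2\log(1/h)},\qquad B_n=L\sqrt{nh^{2\beta+1}},\qquad \varrho=\frac{\beta-\nu-1}{2\beta+1}\in(0,\tfrac12).$$
The first is the size of the largest noise term in $T$, and the second is the order of the largest bias. The MSE-optimal bandwidth has $B_n\asymp1$, and the bandwidth optimal in the supremum norm has $B_n\asymp z_n$.

## 3. A Uniformly Valid Coverage Expansion

In the rescaled coordinate $t=x/h$, the scaled bias and its derivative are
$$a(t)=\sqrt{nh}\Big[\int\mathcal K(u)\mu(ht+hu)\,du-h^\nu\mu^{(\nu)}(ht)\Big],\qquad \mathbf A(t)=(a(t),a'(t)).$$
The limiting noise process has correlation function $R(t)=\|\mathcal K\|^{-2}\int\mathcal K(u)\mathcal K(u+t)\,du$. Put $\lambda=\|\mathcal K'\|/\|\mathcal K\|$, and define $\kappa$ by
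$$\frac1\kappa=\sup_{t>0}\frac{1-R(t)^2-R'(t)^2/\lambda^2}{(1-|R(t)|)^2}.\tag{4}$$
Near zero the numerator is $O(t^4)$ and the denominator is of order $t^4$. Also $|R(t)|<1$ for $t>0$, and $R(t)=0$ for $t\ge2$. Hence $0<\kappa\le1$.

With $\phi$ and $\Phi$ the standard normal density and distribution function, let $\psi(w)=\lambda\phi(w/\lambda)+w\Phi(w/\lambda)$ and
$$\Psi_c(u,w)=\phi(c-u)\psi(w)+\phi(c+u)\psi(-w),\qquad \Lambda_F(c)=\int_0^{1/h}\Psi_c\Big(\frac{\mathbf A(t)}{\sigma(ht)}\Big)dt.\tag{5}$$

**Theorem 1.** *Let Assumptions 1 and 2 hold. For every $\delta>0$ there is $\gamma_0>0$ such that, if $B_n\le\gamma_0z_n$, then for all large $n$*
$$\sup_{F\in\mathscr F}\ \sup_{z_n-1\le c\le2z_n}\big|G_F(c)-e^{-\Lambda_F(c)}\big|\le h^{\min\{\kappa,1/2\}-\delta}.$$
*The quantities $G_F(z_n-1)$ and $1-G_F(2z_n)$ obey the same bound.*

### 3.1 The Role of Bias

Without bias, (5) reduces to the classical intensity $\Lambda^0(c)=\lambda e^{-c^2/2}/(\pi h)$. Suppose that $B_n$ is bounded away from zero, and take $\mu(x)=u_0(nh)^{-1/2}\cos(\omega x/h)$ with $\omega$ large and then $u_0$ small. This function satisfies Assumption 1, and $a$ is a sinusoid of fixed nonzero amplitude.

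For bounded $(u,w)$, the ratio $\Psi_c(u,w)/\Psi_c(0,0)$ is at least a constant times $e^{c|u|}$. Hence $\Lambda_F/\Lambda^0\to\infty$. A nonrandom critical value that is correct at $\mu=0$ thus has coverage tending to zero at this sinusoid. One that is valid at the sinusoid has coverage tending to one at $\mu=0$. The critical value must therefore respond to the bias.

### 3.2 The Role of the Kernel

Our upper and lower bounds match when $\kappa>\varrho$. Since $\varrho<1/2$, it always suffices that $\kappa\ge1/2$. The next lemma helps to check the condition. For monotone correlation functions, see also [25].

**Lemma 1.** *Let $\Theta\ge\max\{2,\ \|\mathcal K\|^2\|\mathcal K''\|^2/\|\mathcal K'\|^4\}$, and let $t_1$ be the first positive time at which $R=1-2/\Theta$. If $|R(t)|\le1-2/\Theta$ for all $t\ge t_1$, then $\kappa\ge1/(\Theta-1)$.*

For local linear estimation of the level, $\varrho=1/5$ and $\mathcal K$ is proportional to $K$. If $K$ is unimodal, then $R$ is nonnegative and nonincreasing on $[0,\infty)$, so the lemma applies. The biweight kernel has $\Theta=7/2$ and $\kappa\ge2/5$. The triweight kernel has $\Theta=110/39$ and $\kappa\ge39/71$. Both satisfy $\kappa>\varrho$.

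For $\nu=0$ and every order $p$, there are kernels satisfying Assumption 2 with $\kappa\ge1/2$. One is constructed at the end of Section S.5.

## 4. Estimating the Critical Value

The idea is to split $\mathbf A$ into frequency components and expand $\Psi_c$ in products of these components. Consider a product whose frequencies, in units of $1/h$, multiply to $\Omega$. Its size is roughly $\Omega^{-(\beta-\nu-1)}$. Its average over $1/h$ nearly independent windows can be estimated with error roughly $h^{1/2}\Omega^{\nu+3/2}$. We therefore estimate the products with $\Omega\le h^{-1/(2\beta+1)}$, of all degrees, and discard the others. At this cutoff both errors equal $h^\varrho$.

### 4.1 The Estimator

Fix a number $q\ge4$ and a smooth function $\varphi$ supported on $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,p$. Put $\varphi_0=0$, and for $j\ge1$ put
$$\varphi_j(u)=q^j\varphi(q^ju),\qquad d_j=\varphi_j-\varphi_{j-1},\qquad w_j=d_j*\mathcal K(-\,\cdot)-d_j^{(\nu)}.$$
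The $j$th component of the bias is
$$\mathbf A_j(t):=(d_j*\mathbf A)(t)=\sqrt{nh}\int(w_j,w_j')(t-y)\,\mu(hy)\,dy.\tag{6}$$

Let $m=\lceil(\log h)^2/(\log n\,\log q)\rceil$, so that $q^m=h^{-1/(2\beta+1)+o(1)}$. Form $m$ disjoint subsamples of size $\lfloor n/m\rfloor$. On subsample $l$, let $\hat\mu_l$ be the local polynomial estimator of $\mu$ of order $p$ with bandwidth $h^2$. Let $\hat{\mathbf A}_{l,j}$ be the last expression in (6) with $\hat\mu_l$ in place of $\mu$.

The Taylor forms of $\Psi_c$ are
$$D_{c,d}[\mathbf y_1,\dots,\mathbf y_d]=\frac1{d!}\,\frac{\partial^d}{\partial s_1\cdots\partial s_d}\Psi_c(s_1\mathbf y_1+\dots+s_d\mathbf y_d)\Big|_{s_1=\dots=s_d=0},$$
with $D_{c,0}=\Psi_c(0,0)$. Let $\mathcal J$ be the set of sequences $(j_1,\dots,j_d)$ of positive integers, $d\ge0$, with $j_1+\dots+j_d\le m$. It has $2^m$ elements. Define
$$\hat\Lambda(c)=\int_0^{1/h}\sum_{(j_1,\dots,j_d)\in\mathcal J}\hat\sigma(ht)^{-d}\,D_{c,d}\big[\hat{\mathbf A}_{1,j_1}(t),\dots,\hat{\mathbf A}_{d,j_d}(t)\big]\,dt.\tag{7}$$

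Let $\mathcal C_n$ be the grid that divides $[z_n-1,2z_n]$ into $\lceil(z_n+1)/h\rceil$ equal steps. Let $\hat c$ be the smallest $c\in\mathcal C_n$ with $e^{-\hat\Lambda(c)}\ge1-\alpha$, or $2z_n$ if there is none. The band is
$$\hat I(x)=\Big[\hat\theta(x)\pm\hat c\,\hat\sigma(x)\big/\sqrt{nh^{1+2\nu}}\Big].$$
Its center and standard error use the whole sample. Given $h$ and $q$, it uses neither $L$ nor $\beta$.

### 4.2 Coverage Error and Width

**Theorem 2.** *Let Assumptions 1 and 2 hold. For every $\delta>0$ there are $q$ and $\gamma_0>0$, not depending on $L$, with the following property. Suppose that $B_n\le\gamma_0z_n$, and put $\Delta_n=h^{\min\{\varrho,\kappa\}-\delta}$. Then for all large $n$ and all $F\in\mathscr F$, with probability at least $1-\Delta_n$,*
$$\max_{c\in\mathcal C_n}\big|e^{-\hat\Lambda(c)}-G_F(c)\big|\le\Delta_n\qquad\text{and}\qquad|G_F(\hat c)-(1-\alpha)|\le\Delta_n.$$
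*Moreover,*
$$\sup_{F\in\mathscr F}\Big|\mathbb P_F\big[\mu^{(\nu)}(x)\in\hat I(x)\text{ for all }x\in[0,1]\big]-(1-\alpha)\Big|\le\Delta_n.$$

The theorem holds for every kernel allowed by Assumption 2. If $h\asymp n^{-1/(2\beta+1)}$, its condition on $B_n$ holds eventually for every $L$.

If $h$ is a sufficiently small multiple of $(\log n/n)^{1/(2\beta+1)}$, the band has width of order $(\log n/n)^{(\beta-\nu)/(2\beta+1)}$. This is the minimax rate of estimation in the supremum norm [23], and the coverage error is still polynomially small. There is no conflict with the impossibility of adaptive bands [20], because the admissible bandwidths depend on the class.

## 5. Minimax Calibration Error Decay Rates

Coverage error alone cannot be minimized meaningfully over all procedures. A coin toss between the empty band and an infinite band makes it zero, so [7] and [14] work with restricted classes. Criterion (3) needs no such restriction. The number $G_F(\hat c)$ is the coverage that the reported critical value would have in an independent replication, and errors of opposite signs do not cancel.

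**Theorem 3.** *Let Assumptions 1 and 2 hold.*

*(i) If $\kappa>\varrho$, then $\mathrm{Cal}_n\ge h^{\varrho+o(1)}$.*

*(ii) There is $\gamma_1<\infty$ such that $B_n\ge\gamma_1z_n$ implies $\liminf_n\mathrm{Cal}_n\ge\alpha(1-\alpha)$.*

*Both bounds hold already for a uniform design and standard normal errors.*

Theorem 2 gives $\mathrm{Cal}_n\le2\Delta_n$. When $B_n=o(z_n)$, it applies for every $\delta$, and we obtain the main conclusion.

**Corollary 1.** *Let Assumptions 1 and 2 hold with $\kappa>\varrho$ and $nh^{2\beta+1}=o(\log n)$. Then*
$$\mathrm{Cal}_n=n^{-(\beta-\nu-1)/(2\beta+1)^2+o(1)}.$$
*In particular, the rate is $n^{-1/25+o(1)}$ for local linear regression with a biweight or triweight kernel, $\beta=2$, and $h\asymp n^{-1/5}$.*

The same rate is minimax for estimating $G_F$ in Kolmogorov distance. For the upper bound, interpolate $e^{-\hat\Lambda}$ between grid points and extend it by zero and one. For the lower bound, the proof of Theorem 3 separates the values of $G_F$ at one nonrandom point.

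For comparison, replace the supremum in (2) by $|T(x_0)|$, and suppose that $B_n$ is bounded away from zero. Then $\mathscr F$ contains both $\mu=0$ and a bump of width $h$ and height of order $(nh)^{-1/2}$ that gives $T(x_0)$ a nonzero limiting mean. With normal errors, the Kullback–Leibler divergence between the two samples is bounded, while the limiting quantiles of $|T(x_0)|$ differ. The pointwise version of (3) therefore stays bounded away from zero.

## 6. Conclusion

To calibrate a band, one need not remove the bias or know it at any point. It is enough to estimate one integral of the bias for each critical value. This is possible up to bandwidths of order $(\log n/n)^{1/(2\beta+1)}$ and impossible beyond that order, and Corollary 1 identifies the exponent of the best attainable error.

The results have limits. The two exponents are shown to agree only when $\kappa>\varrho$, and the constants $\gamma_0$ and $\gamma_1$ do not match. The uniform, triangular and Epanechnikov kernels are not covered, nor are boundary points, random bandwidths, or $\beta<\nu+2$. The optimal rate is slow and our constants are not optimized, so we make no claim about small samples.

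# Supplement: Proofs

## S.1 Setup

Write $z=z_n$ and $B=B_n$, and use the maximum norm on $\mathbb C^2$. Constants $C$ depend only on $\beta,\nu,p,K,C_0,\varphi$. The number $\eta\in(0,1/4]$ is fixed and sufficiently small. The constants do not depend on $\eta$, $q$ or $L$, and all statements hold for large $n$, uniformly in $F$.

Because $h=e^{-z^2/2}$, factors $e^{Cz}$, $h^{o(1)}$ and $e^{C\eta z^2}$ can be absorbed into $h^{-C\eta}$. In Theorem 1 and Lemmas S.1–S.2, $L$ enters only through $B$, so it may vary with $n$.

The function $\psi$ is entire with $\psi''(w)=\phi(w/\lambda)/\lambda$, so $|\psi(w)|+|\psi'(w)|\le Ce^{C|w|^2}$. Also $|\phi(c\pm u)|\le\exp(-c^2/2+c|u|+|u|^2/2)$. Hence
$$|\Psi_c(\mathbf y)|+|\partial_c\Psi_c(\mathbf y)|+|\nabla\Psi_c(\mathbf y)|\le h^{1-C\eta}\quad\text{for }c\in[z-2,3z],\ \mathbf y\in\mathbb C^2,\ |\mathbf y|\le\eta z.\tag{S.1}$$

Besides elementary probability inequalities, we use four standard results.

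* **Skorokhod embedding** [12, Theorem A.1]. The partial sums of independent centered variables $\xi_i$ with finite fourth moments can be represented as $W_0(\tau_1+\dots+\tau_k)$. Here $W_0$ is a Brownian motion, $\tau_i\ge0$, the $\tau_i-\mathbb E\xi_i^2$ are martingale differences, and $\mathbb E\tau_i^2\le C\,\mathbb E\xi_i^4$.
* **Borell's inequality** [2, Chapter 2]. Let $\Xi$ be the supremum of the absolute value of a bounded centered Gaussian process with variances at most $\bar\sigma^2$. Then $\mathbb E\Xi<\infty$ and $\mathbb P[\Xi>\mathbb E\Xi+y]\le e^{-y^2/(2\bar\sigma^2)}$ for $y\ge0$.
* **Bulinskaya's lemma and Rice's formula** [2, Chapters 1 and 3]. Let $U$ be a Gaussian process with $C^1$ paths and variance bounded away from zero. Almost surely it has no tangency at a given level $c$. Its expected number of upcrossings of $c$ is $\int\mathbb E[U'(t)_+\mid U(t)=c]\,p_{U(t)}(c)\,dt$.
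* **Poisson approximation** [1, Theorem 1]. Let $\xi_k$ be indicators with means $p_k$, each independent of $\{\xi_j:|j-k|\ge2\}$. Then
$$\Big|\mathbb P\Big[\sum_k\xi_k=0\Big]-e^{-\sum_kp_k}\Big|\le\sum_{|j-k|\le1}p_jp_k+\sum_{|j-k|=1}\mathbb E[\xi_j\xi_k].$$

Lemmas S.1–S.3 are stated and proved in Section S.5.

## S.2 Proof of Theorem 1

We first replace $a(t)/\sigma(ht)$ by a smooth function. Mollify $1/\sigma(h\,\cdot)$ at scale one, multiply by $a$, and mollify the product at scale $h$. The function $1/\sigma(h\,\cdot)$ is $Ch$-Lipschitz. By Lemma S.1, the result $b$ therefore satisfies
$$|b|+|b'|+|b''|\le CB,\qquad\big|(b,b')(t)-\mathbf A(t)/\sigma(ht)\big|\le CBh$$
on $[-20,1/h+20]$. Choose $\gamma_0$ so that $CB\le\eta z$.

By Lemma S.2, $\sup|T|$ and $\sup_{[0,1/h]}|Z+b|$ differ by at most $2h^{1/2}$, except with probability $h^{1/2}$. Apply Lemma S.3 at the levels $c\pm2h^{1/2}$. By (S.1), the two resulting intensities differ from $\Lambda_F(c)$ by at most $h^{1/2-C\eta}$. Thus
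$$|G_F(c)-e^{-\Lambda_F(c)}|\le h^{\min\{\kappa,1/2\}-C\eta}.\tag{S.2}$$

For real $|\mathbf y|\le z/4$ we have $\Psi_{2z}(\mathbf y)\le h^3$. Hence $\Lambda_F(2z)\le h^2$, which gives the bound on $1-G_F(2z)$.

At the other end, $Z(0),Z(2),Z(4),\dots$ are independent. A shift can only reduce the normal probability of a symmetric interval, so
$$G_F(z-1)\le h^{1/2}+\big(2\Phi(z-\tfrac12)-1\big)^{1/(2h)}\le h^{1/2}+\exp\big(-e^{z/2}/(Cz)\big)\le2h^{1/2}.$$
Taking $\eta$ small in terms of $\delta$ completes the proof. ∎

## S.3 Proof of Theorem 2

Given $\eta$, choose $q$ with $\log q\ge\eta^{-2}$. Then $m\le\eta^2z^2$, so factors $C^m$ can be absorbed into $h^{-C\eta}$. Next choose $\gamma_0$ so that $Cq^{\beta-\nu-1}B\le\eta z$.

Cauchy's estimate on the polydisc $|s_i|\le\eta z/(d|\mathbf y_i|)$, together with (S.1) and $d^d/d!\le e^d$, gives
$$\big|D_{c,d}[\mathbf y_1,\dots,\mathbf y_d]\big|\le h^{1-C\eta}\prod_{i=1}^d\frac{e|\mathbf y_i|}{\eta z}\qquad\text{for all }d\text{ and all }c\in\mathcal C_n.\tag{S.3}$$

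### Step (I): Truncation

Lemma S.1 and the vanishing moments of $\varphi$ give $|\varphi_j*\mathbf A-\mathbf A|\le CBq^{-j(\beta-\nu-1)}$ for $j\ge0$. Therefore
$$\mathbf A=\sum_{j\ge1}\mathbf A_j,\qquad|\mathbf A_j|\le CBq^{-(j-1)(\beta-\nu-1)}.$$

Fix $t$ and $c$, write $\sigma=\sigma(ht)$, and consider
$$Q(\xi)=\Psi_c\Big(\sigma^{-1}\sum_{j\ge1}\xi^j\mathbf A_j(t)\Big).$$
Put $r=q^{\beta-\nu-1}/2\ge2$. The function $Q$ is holomorphic on $|\xi|<2r$. For $|\xi|\le r$, the argument of $\Psi_c$ has norm at most $Cq^{\beta-\nu-1}B\le\eta z$, so $|Q|\le h^{1-C\eta}$.

The value $Q(1)$ is the integrand of $\Lambda_F(c)$. The Taylor polynomial of $Q$ of degree $m$, evaluated at $\xi=1$, equals $\sum_{\mathcal J}\sigma^{-d}D_{c,d}[\mathbf A_{j_1},\dots,\mathbf A_{j_d}]$. By Cauchy's estimate, the remainder is at most $h^{1-C\eta}r^{-m}$. Since $q^{-m(\beta-\nu-1)}=h^{\varrho+o(1)}$, integration gives
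$$\Big|\Lambda_F(c)-\int_0^{1/h}\sum_{\mathcal J}\sigma^{-d}D_{c,d}[\mathbf A_{j_1},\dots,\mathbf A_{j_d}]\,dt\Big|\le h^{\varrho-C\eta}.\tag{S.4}$$

### Step (II): The Pilot Estimators

Let $n_1=\lfloor n/m\rfloor$. By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability at least $1-h$, all $m$ empirical distribution functions of $X$ are within $n_1^{-1/2}\log n$ of the true one. This distance is $o(h^2)$ because $\beta\ge2$.

Condition on such a design throughout Steps (II) and (III). Integration by parts shows that the pilot Gram matrices have uniformly bounded inverses for $x\in[-1/2,3/2]$. Consequently $\hat\mu_l(x)=\sum_i\ell_i(x)Y_i$ satisfies
$$|\ell_i(x)|\le\frac{C\,\mathbb 1\{|X_i-x|\le h^2\}}{n_1h^2},\qquad\sum_i|\ell_i(x)|\le C,\qquad|\mathbb E\hat\mu_l(x)-\mu(x)|\le CLh^{2\beta}.$$

Let $w$ be $w_j$ or $w_j'$. It is supported on $[-2,2]$ and has $\|w\|\le Cq^{j(\nu+3/2)}$. The corresponding coordinate of $\hat{\mathbf A}_{l,j}(t)$ gives $Y_i$ the weight $W_i=\sqrt{nh}\int w(t-y)\ell_i(hy)\,dy$. By the Cauchy–Schwarz inequality, with integrals over $|y-t|\le2$,
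$$\sum_iW_i^2\le nh\sum_i\int|\ell_i(hy)|\,dy\int w(t-y)^2|\ell_i(hy)|\,dy\le Cm\|w\|^2.$$

The errors have bounded fourth moments, so $\mathbb E(\sum_iW_i\varepsilon_i)^4\le C(\sum_iW_i^2)^2$. Using $B+\sqrt m\le2\eta z$, we obtain
$$\big|\mathbb E\hat{\mathbf A}_{l,j}-\mathbf A_j\big|\le C\eta z\,h^\beta q^{j(\nu+3/2)},\qquad\big(\mathbb E|\hat{\mathbf A}_{l,j}|^4\big)^{1/4}\le C\eta z\,q^{j(\nu+3/2)}.\tag{S.5}$$

### Step (III): Mean and Fluctuations

Let $\tilde\Lambda$ be (7) with $\sigma$ in place of $\hat\sigma$. Let $H(t)$ be the sum over $\mathcal J$ of the bounds that (S.3) gives for the terms of its integrand. This envelope does not depend on $c$.

The factors in each term come from different subsamples and are independent. Since $\sum_ij_i\le m$, (S.5) gives
$$(\mathbb EH(t)^4)^{1/4}\le h^{1-C\eta}\,2^mC^mq^{m(\nu+3/2)}\le\varsigma,\qquad\varsigma:=h^{1/2+\varrho-C\eta}.$$
Here we used $(\nu+3/2)/(2\beta+1)=1/2-\varrho$.

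By independence and multilinearity, $\mathbb E\tilde\Lambda$ is obtained by replacing each $\hat{\mathbf A}_{l,j}$ with its mean. Replace these means with $\mathbf A_j$, one factor at a time. By (S.3) and (S.5), the total change is at most $Cmh^{\beta-1}\varsigma$. With (S.4), this yields
$$\max_{c\in\mathcal C_n}|\mathbb E\tilde\Lambda(c)-\Lambda_F(c)|\le h^{\varrho-C\eta}.\tag{S.6}$$

Cut $[0,1/h]$ into unit intervals, the last possibly shorter. Let $V_k(c)$ be the contribution of the $k$th interval to $\tilde\Lambda(c)$, and let $H_k$ be the integral of $H$ over it. Then $|V_k(c)|\le H_k$ and $\mathbb EH_k^4\le\varsigma^4$. The integrand at $t$ involves only responses with $|X_i/h-t|\le3$. The pairs $(V_k,H_k)$ are therefore independent within each residue class of $k$ modulo 8.

Put $M=\varsigma h^{-1/2}=h^{\varrho-C\eta}$. Markov's inequality gives
$$\mathbb P[\max_kH_k>M]\le Ch,\qquad\sum_k\mathbb E\big[H_k\mathbb 1\{H_k>M\}\big]\le ChM.$$
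The variables $V_k(c)\mathbb 1\{H_k\le M\}$ are bounded by $M$, and their variances sum to at most $CM^2$. Apply Bernstein's inequality within each residue class, and take a union bound over $\mathcal C_n$. With probability at least $1-Ch$,
$$\max_kH_k\le M\qquad\text{and}\qquad\max_{c\in\mathcal C_n}|\tilde\Lambda(c)-\mathbb E\tilde\Lambda(c)|\le CM\log^2n.\tag{S.7}$$

### Step (IV): Studentization and Coverage

On the event of Lemma S.2, $|(\sigma/\hat\sigma)^d-1|\le Cmh$ for all $d\le m$. When (S.7) also holds,
$$|\hat\Lambda(c)-\tilde\Lambda(c)|\le Cmh\sum_kH_k\le CmM.$$
Combine this with (S.2), (S.6) and (S.7). With probability at least $1-Ch^{1/2}$,
$$\max_{c\in\mathcal C_n}|e^{-\hat\Lambda(c)}-G_F(c)|\le\Delta,\qquad\Delta:=h^{\min\{\varrho,\kappa\}-C\eta}.$$

By (S.1) and (S.2), $G_F$ increases by at most $3\Delta$ between neighboring grid points. By Theorem 1, it tends to zero at the first grid point and to one at the last. On the event above, $\hat c$ therefore satisfies its defining inequality and has a predecessor that violates it. Hence $|G_F(\hat c)-(1-\alpha)|\le4\Delta$.

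Let $c_-$ and $c_+$ be the smallest and largest grid points at which $|G_F-(1-\alpha)|\le4\Delta$. They are nonrandom, and $c_-\le\hat c\le c_+$ on the same event. The coverage of $\hat I$ thus lies between $G_F(c_-)-Ch^{1/2}$ and $G_F(c_+)+Ch^{1/2}$. Taking $\eta$ small in terms of $\delta$ completes the proof. ∎

## S.4 Proof of Theorem 3

Let $X$ be uniform on $[-1,2]$, and let $\varepsilon$ be standard normal and independent of $X$. Then $\sigma$ is constant. In this section, constants may also depend on $\alpha$ and on the $k$ and $g$ chosen below.

### Part (i)

**Step (I): Two priors.** Fix an even integer $k$ so large that
$$\varrho_k:=\frac{k(\beta-\nu-1)}{k(2\beta+1)-1}<\min\{\kappa,1/2\}.$$
This is possible because $\varrho_k\downarrow\varrho$. Fix a nonzero smooth function $g$ with support in $(0,1)$, and put
$$J=\big\lceil n^{k/(k(2\beta+1)-1)}\big\rceil,\qquad u_n=\frac{J^{-\beta}}{(1+B)\log n},\qquad\mu_\theta(x)=u_n\sum_{i=1}^J\theta_i\,g(Jx-i+1).$$

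For $\theta\in[-1,1]^J$, the Hölder constant of $\mu_\theta$ is at most $C/((1+B)\log n)$. These functions therefore satisfy Assumption 1. Using this smaller constant in place of $L$, Theorem 1 applies to them for every $\delta>0$.

Under prior 0, the $\theta_i$ are independent and uniform on $[-1,1]$. Under prior 1, they are independent with density $(1+P_k)/2$, where $P_k$ is the Legendre polynomial. The moments agree up to order $k-1$, and the $k$th moments differ by some $m_k\ne0$.

**Step (II): The priors cannot be distinguished.** With probability tending to one, each of the $J$ cells contains at most $n/J$ design points. Given such a design, cell $i$ has a sufficient statistic distributed as $N(\theta_is_i,1)$, where $s_i^2\le Cnu_n^2/J=o(1)$.

Let $p_0$ and $p_1$ be its mixture densities. Jensen's inequality gives $p_0\ge e^{-s_i^2/2}\phi$. Expanding $(p_1-p_0)/\phi$ in Hermite polynomials then gives
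$$\int\frac{(p_1-p_0)^2}{p_0}\le e^{s_i^2/2}\sum_{l\ge k}\frac{4s_i^{2l}}{l!}\le Cs_i^{2k}.$$
By the choice of $J$, $\sum_is_i^{2k}\le C(\log n)^{-2k}$. The total variation distance between the two marginal laws of the sample therefore tends to zero.

**Step (III): The priors separate coverage.** Put $\omega=Jh$ and $e_n=\sqrt{nh}\,u_n\omega^{\nu+1}/\sigma$. Then
$$\omega=h^{-1/(k(2\beta+1)-1)+o(1)},\qquad e_n^k=h^{\varrho_k+o(1)}.$$
In particular, $1/\omega$ and $e_n$ are polynomially small.

By the definition of $a$, we have $\mathbf A/\sigma=\sum_i\theta_i\mathbf y_i$, where
$$\mathbf y_i(t)=-e_n\big(0,\ g^{(\nu+1)}(\omega t-i+1)\big)+\mathbf r_i(t),$$
$$|\mathbf r_i(t)|\le Ce_n\big[\omega^{-1}\mathbb 1\{i-1\le\omega t\le i\}+\omega^{-2}\mathbb 1\{|t-i/\omega|\le2\}\big].$$
It follows that $\sum_i|\mathbf r_i|\le Ce_n/\omega$, $\sum_i|\mathbf y_i|\le Ce_n$, and $\int|\mathbf y_i|\le Ce_n/\omega$.

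Since $ze_n\to0$, we have $\Lambda_F(c)/\Lambda^0(c)\to1$ uniformly in $\theta$ and $c\in[z-1,2z]$. Let $\bar\Lambda_0$ and $\bar\Lambda_1$ be the prior means of $\Lambda_F$. By continuity, there is $c^*$ in this interval with
$$\tfrac12\big(\bar\Lambda_0(c^*)+\bar\Lambda_1(c^*)\big)=-\log(1-\alpha).$$
Then $\phi(c^*)\asymp h$. On $|\mathbf y|\le Ce_n$, the derivatives of $\Psi_{c^*}$ of each order $d\le k+1$ are $O(hz^d)$.

Expand $\Psi_{c^*}(\sum_i\theta_i\mathbf y_i)$ to order $k$. Every monomial in $\theta$ of degree at most $k$ has the same mean under both priors, except for the pure powers $\theta_i^k$. Therefore
$$\begin{aligned}\bar\Lambda_1(c^*)-\bar\Lambda_0(c^*)&=m_k\int_0^{1/h}\sum_iD_{c^*,k}[\mathbf y_i,\dots,\mathbf y_i]\,dt+O\big((ze_n)^{k+1}\big)\\&=m_ke_n^k\Big[\frac{2\phi(c^*)\psi^{(k)}(0)}{k!\,h}\int_0^1\big(g^{(\nu+1)}\big)^k+O\big(z^k/\omega+z^{k+1}e_n\big)\Big].\end{aligned}$$
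Because $k$ is even, the last integral is positive and $\psi^{(k)}(0)=\lambda^{1-k}\phi^{(k-2)}(0)\ne0$. The difference thus has exact order $e_n^k$.

Changing one $\theta_i$ changes $\Lambda_F(c^*)$ by at most $Cze_n/J$. By the Efron–Stein inequality, its variance under either prior is at most $Cz^2e_n^2/J\le h=o(e_n^{2k})$. For small $\delta$, the error in Theorem 1 is also $o(e_n^k)$.

Hence there is $\Delta\asymp e_n^k$ such that, with prior probability tending to one, $G_F(c^*)\ge1-\alpha+\Delta$ under one prior and $G_F(c^*)\le1-\alpha-\Delta$ under the other.

**Step (IV): Conclusion.** Since $G_F$ is monotone, the loss is at least $\Delta$ if $\hat c\ge c^*$ in the first case, or if $\hat c<c^*$ in the second. By Step (II), the probabilities of these two events sum to $1-o(1)$. Thus
$$\mathrm{Cal}_n\ge(\tfrac12-o(1))\Delta=h^{\varrho_k+o(1)}.$$
Since $k$ can be arbitrarily large, part (i) follows. ∎

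### Part (ii)

Choose a smooth $g$ with support in $(0,1)$ such that $\|g\|\le1$ and $|g^{(\nu)}(1/2)|\ge\|\mathcal K\|+4\sigma$. A sufficiently narrow bump has these properties. For $1\le i\le\lfloor1/h\rfloor$, put
$$\mu_i(x)=z(nh)^{-1/2}g(x/h-i+1).$$
These functions satisfy Assumption 1 with a Hölder constant corresponding to $B=\gamma_1z$, where $\gamma_1$ depends only on $g$ and $\beta$. They therefore belong to the class whenever $B_n\ge\gamma_1z$.

Under $\mu_i$ we have $|a(i-1/2)|\ge4\sigma z$, so Lemma S.2 gives $G_F(2z)\to0$ uniformly in $i$. Under $\mu=0$, Theorem 1 gives $G_F(2z)\to1$.

The design density is $1/3$. By Bernstein's inequality, $\max_i\sum_l\mu_i(X_l)^2\le0.4z^2$ with probability tending to one. The bumps have disjoint supports. Given such a design, the $\chi^2$ divergence of their uniform mixture from the law under $\mu=0$ is therefore at most $Che^{0.4z^2}=Ch^{0.2}$.

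Let $\pi_n$ be the probability that $\hat c\ge2z$ under $\mu=0$. The maximal risk is at least
$$\max\{\alpha\pi_n,\ (1-\alpha)(1-\pi_n)\}-o(1)\ge\alpha(1-\alpha)-o(1).\qquad∎$$

## S.5 Lemmas

**Lemma S.1.** *On $[-1/(2h),3/(2h)]$, the functions $a,a',\dots,a^{(S-\nu)}$ are bounded by $CB$, and $a^{(S-\nu)}$ is $s$-Hölder with constant $CB$. In particular, $a'$ is $CB$-Lipschitz.*

*Proof.* Fix $t$, and let $\tilde\mu(y)$ be $\mu(ht+hy)$ minus its Taylor polynomial of degree $S$ at $y=0$. On $[-3,3]$, the derivatives of $\tilde\mu$ up to order $S$, and the Hölder constant of $\tilde\mu^{(S)}$, are at most $CLh^\beta$.

The kernel $\mathcal K$ reproduces the $\nu$th derivative of every polynomial of degree at most $p$. Hence
$$a(t+y)=\sqrt{nh}\Big[\int\mathcal K(u)\tilde\mu(y+u)\,du-\tilde\mu^{(\nu)}(y)\Big],\qquad|y|\le2.$$
Differentiation gives the bounds. The last assertion uses $\beta-\nu\ge2$. ∎

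Let $W$ be a two-sided Brownian motion, and put
$$Z(t)=\|\mathcal K\|^{-1}\int\mathcal K(u-t)\,dW(u).$$
This stationary Gaussian process has unit variance and correlation function $R\in C^4$. Its paths are $C^2$, because $\mathcal K''$ has bounded variation. Its restrictions to sets at distance at least 2 are independent.

**Lemma S.2.** *Suppose that $B\le\log n$. The sample and $Z$ can be constructed on one probability space so that, with probability at least $1-h^{1/2}$,*
$$\sup_{0\le x\le1}\Big|\frac{\hat\sigma(x)}{\sigma(x)}-1\Big|\le Ch,\qquad\sup_{0\le t\le1/h}\Big|T(ht)-Z(t)-\frac{a(t)}{\sigma(ht)}\Big|\le h^{1/2}.$$

*Proof.* Given the design, order the observations with $X_i\in[-1,2]$ and apply the Skorokhod embedding to their errors. For $U_i$ equal to $1$, $\varepsilon_i^2$ or $\tau_i$, let $\bar u$ be $1$, $v$ or $v$, respectively. Then
$$\mathbb E\sup_{-1\le y\le2}\Big|\sum_iU_i\mathbb 1\{-1\le X_i\le y\}-n\int_{-1}^y\bar uf\Big|^2\le Cn.$$
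To see this, apply Doob's inequality to $U_i-\bar u(X_i)$ given the design. For the remaining part, use the Dvoretzky–Kiefer–Wolfowitz inequality and integration by parts.

With probability $1-Ch^{2/3}$, all three suprema are at most $d_n=n^{1/2}h^{-1/3}$. Since $\beta\ge2$,
$$\frac{d_n}{nh}\le h^{7/6+o(1)},\qquad\sqrt{\frac{d_n}{nh}}\le h^{7/12+o(1)}.$$
Let $g$ be any function supported on $[-1,1]$ with total variation $V(g)$. Integration by parts gives, uniformly in $x\in[0,1]$,
$$\frac1{nh}\sum_ig(X_{h,i})U_i=(\bar uf)(x)\int g+O(hV(g)).\tag{S.8}$$

In particular, $\Gamma(x)=f(x)\int Kr_pr_p'+O(h)$. Next apply (S.8) with $U_i=1$ to the entries of $Kr_p\tilde\mu$, where $\tilde\mu$ is as in Lemma S.1. This shows that the conditional bias of $\sqrt{nh^{1+2\nu}}\,\hat\theta(ht)$ is $a(t)+O(Bh)$.

For the noise, define a Brownian motion $W$ on $[-1/h,2/h]$ by
$$dW_0\Big(n\int_{-1}^{ht}vf\Big)=\sqrt{nh\,(vf)(ht)}\;dW(t).$$
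Except with probability $O(1/n)$, the increments of $W_0$ over subintervals of $[0,Cn]$ of length at most $d_n$ are at most $d_n^{1/2}\log n$. With the same exception, the increments of $W$ over intervals of length at most one are at most $\log n$.

For an entry $g$ of $Kr_p$ and $x=ht$, integration by parts now gives
$$\begin{aligned}\frac1{\sqrt{nh}}\sum_ig(X_{h,i})\varepsilon_i&=\int g(u-t)\sqrt{(vf)(hu)}\,dW(u)+O(h^{7/12+o(1)})\\&=\sqrt{(vf)(x)}\int g(u-t)\,dW(u)+O(h^{7/12+o(1)}).\end{aligned}$$
The second line holds because the difference of the integrands has total variation $O(h)$. These sums are $O(\log n)$. The numerator of $T(ht)$ is therefore $\sigma(ht)Z(t)+a(t)+O(h^{7/12+o(1)})$.

Finally, within the kernel window,
$$|\hat\varepsilon_i(x)-\varepsilon_i|\le C(B+\log n)/\sqrt{nh}=o(h).$$
By the Cauchy–Schwarz inequality and (S.8) with $U_i=\varepsilon_i^2$, we get $\hat\sigma^2(x)=\sigma^2(x)+O(h)$. Both assertions follow. ∎

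**Lemma S.3.** *Let $b$ be smooth, with $|b|,|b'|,|b''|\le\eta z$ on $[-20,1/h+20]$. For $c\in[z-2,3z]$,*
$$\Big|\mathbb P\Big[\sup_{[0,1/h]}|Z+b|\le c\Big]-\exp\Big(-\int_0^{1/h}\Psi_c(b,b')\,dt\Big)\Big|\le h^{\kappa-C\eta}.$$

*Proof.* Put $U=Z+b$, and let $N(I)$ count the upcrossings of $c$ by $|U|$ in an interval $I$. Since $Z'(t)\sim N(0,\lambda^2)$ is independent of $Z(t)$, Rice's formula gives $\mathbb EN(I)=\int_I\Psi_c(b,b')$. The main step is to show that
$$\mathbb E(N(I)-1)_+\le h^{1+\kappa-C\eta}\qquad\text{for }I=[t_0,t_1]\subset[0,1/h],\ t_1-t_0\le6.\tag{S.9}$$

Call $t\in[t_0,t_1+2]$ *dominated* if $U'(t)=0$, $|U(t)|>c$, and $|U(t+u)|\ge|U(t)|$ for some $0<|u|\le8$. Let $N^*$ be the number of dominated points.

Each upcrossing in $I$ starts an excursion of $|U|$ above $c$. All but the last of these excursions end in $I$. The last ends by $t_1+2$ unless both $|U(t_1)|$ and $|U(t_1+2)|$ exceed $c$. Each completed excursion contains a critical point at which it is maximal, and all but at most one of these points are dominated. Thus, almost surely,
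$$(N(I)-1)_+\le N^*+\mathbb 1\{|U(t_1)|>c,\ |U(t_1+2)|>c\}.$$
By independence, the indicator has expectation at most $h^{2-C\eta}$.

To bound $\mathbb EN^*$, define the regression residual and its normalized supremum by
$$\tilde Z_t(u)=Z(t+u)-R(u)Z(t)+\lambda^{-2}R'(u)Z'(t),\qquad\Xi_t=\sup_{0<|u|\le8}\frac{|\tilde Z_t(u)|}{1-|R(u)|}.$$
The variables $Z(t)$ and $Z'(t)$ and the process $\tilde Z_t$ are independent. We have $\tilde Z_t(0)=\tilde Z_t'(0)=0$ and $1-|R(u)|\ge u^2/C$ on $[-8,8]$, so $\Xi_t$ is finite. By (4), the normalized process has variance at most $1/\kappa$. Borell's inequality gives
$$\mathbb P[\Xi_t>y]\le e^{-\kappa(y-C)^2/2}\qquad\text{for }y\ge C.$$

The same linear operation applied to $b$ gives a function of $u$ that vanishes with its derivative at zero and has second derivative at most $C\eta z$ in absolute value. It is therefore bounded by $C\eta z(1-|R(u)|)$. At a critical point $t$ of $U$, it follows that
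$$|U(t+u)|\le|R(u)|\,|U(t)|+(1-|R(u)|)(\Xi_t+C\eta z).$$
Every dominated point thus lies in the open set
$$\mathcal O=\{t:\ |Z(t)|>y,\ \Xi_t>y\},\qquad y=(1-C\eta)z.$$
By independence, $\mathbb P[t\in\mathcal O]\le h^{1+\kappa-C\eta}$.

The zeros of $U'$ are almost surely simple, by Bulinskaya's lemma. Hence
$$N^*\le\liminf_{\epsilon\downarrow0}\frac1{2\epsilon}\int_{t_0}^{t_1+2}|U''(t)|\,\mathbb 1\{|U'(t)|\le\epsilon,\ t\in\mathcal O\}\,dt.$$
Since $Z''(t)=\tilde Z_t''(0)-\lambda^2Z(t)$, the variable $U'(t)$ is independent of $(U''(t),Z(t),\Xi_t)$. Its density is bounded. By Fatou's lemma,
$$\mathbb EN^*\le C\sup_t\mathbb E\big[|U''(t)|\mathbb 1\{t\in\mathcal O\}\big]\le Cz^2h^{1+\kappa-C\eta}+C\,\mathbb E\big[|Z''(0)|\mathbb 1\{|Z''(0)|>z^2\}\big].$$
The last term is $o(h^2)$. Since $\kappa\le1$, this proves (S.9).

Now divide $[0,1/h]$ into equal intervals $I_k$ of length between 2 and 3, and put $\xi_k=\mathbb 1\{N(I_k)\ge1\}$. Each $\xi_k$ is independent of the indicators that are not its neighbors. By (S.1), $\mathbb E\xi_k\le h^{1-C\eta}$. Also,
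$$N(I_k)-\xi_k=(N(I_k)-1)_+,\qquad\xi_k\xi_{k+1}\le(N(I_k\cup I_{k+1})-1)_+.$$

By the Poisson approximation and (S.9), the probability of no upcrossing is within $h^{\kappa-C\eta}$ of $\exp(-\int\Psi_c(b,b'))$. Up to a null set, this event differs from $\{\sup|U|\le c\}$ only when $|U(0)|>c$, which has probability at most $h^{1-C\eta}$. ∎

**Proof of Lemma 1.** Rescale time so that $\lambda=1$. Then $R(t)=\mathbb E\cos(t\xi)$ for a random variable $\xi$ with $\mathbb E\xi^2=1$ and $\mathbb E\xi^4\le\Theta$. Put $y=1-R$.

The function $w(x)=(1-\cos x)/x^2$ decreases on $[0,\pi]$ and is at most $w(\pi)$ beyond $\pi$. For $t\sqrt\Theta\le\pi$, we therefore have
$$(\xi^2-\Theta)\big(w(t|\xi|)-w(t\sqrt\Theta)\big)\le0.$$
Multiplying by $t^2\xi^2$ and taking expectations gives $\mathbb E[(\xi^2-\Theta)(1-\cos t\xi)]\le0$. Equivalently, $y''+\Theta y\ge1$ on $[0,\pi/\sqrt\Theta]$.

Variation of constants now gives $y(\pi/\sqrt\Theta)\ge2/\Theta$, so $t_1\le\pi/\sqrt\Theta$. As long as $y'>0$, the function $y'^2-2y+\Theta y^2$ is nondecreasing, and it starts at zero. Thus $y'^2\ge y(2-\Theta y)$, which prevents $y'$ from vanishing on $(0,t_1)$.

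On $(0,t_1]$ we have $R\ge0$ and
$$1-R^2-R'^2=2y-y^2-y'^2\le(\Theta-1)y^2.$$
For $t\ge t_1$, the ratio in (4) is at most $(1+|R|)/(1-|R|)\le\Theta-1$. ∎

**Kernels with $\kappa\ge1/2$ for $\nu=0$ and every $p$.** Let $K_0$ be the triweight kernel, and put $K_\epsilon(u)=K_0(u)+\epsilon^{-1}K_0(u/\epsilon)$. As $\epsilon\downarrow0$, the moment matrix of $K_\epsilon$ has a positive definite limit. Its equivalent kernel is therefore $\mathcal K_\epsilon=Q_\epsilon K_\epsilon$, where the polynomials $Q_\epsilon$ converge to some $Q_0$ with $Q_0(0)>0$.

It follows that $\epsilon\mathcal K_\epsilon(\epsilon\,\cdot)$ converges to $Q_0(0)K_0$ in $L_2$, together with its first two derivatives. The moment ratio in Lemma 1 thus tends to $110/39<3$. After rescaling, $R$ and $R'$ converge uniformly to those of $K_0$.

The correlation function of $K_0$ is nonnegative and nonincreasing on $[0,\infty)$. By the preceding proof, it has negative derivative where it equals $1/3$. For small $\epsilon$, Lemma 1 therefore applies with $\Theta=3$ and gives $\kappa\ge1/2$.
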